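# Action Poisoning Attacks on Linear Contextual Bandits When the Target Arm Is Usually the Worst

Claude

*Autonomous unpublished manuscript*

**Abstract.** An action poisoning attacker can replace the arm chosen by a bandit agent, but it cannot make any arm pay less than the worst arm does. Known action poisoning attacks on linear contextual bandits therefore assume that the target arm is never the worst. In this paper, we ask which targets can actually be forced. For i.i.d. contexts that do not concentrate near hyperplanes, we show that LinUCB can be forced at a cost independent of the horizon if and only if the target beats the worst arm with positive probability. Our attack is black-box. It stops after a number of rounds polynomial in the problem parameters and in $1/g$, where $g$ is the target's average margin over the worst arm, and LinUCB then pulls the target forever. The same attack forces linear Thompson sampling at polylogarithmic cost. We also show that a polynomial dependence on $1/g$ is unavoidable, even in the white-box setting.

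## 1 Introduction

A linear contextual bandit agent observes a context, pulls an arm, and fits a separate linear model to the rewards of each arm [13]. If its decisions pass through an untrusted channel, the arm that is executed may differ from the arm that it chose. Liu and Lai [17] introduced this *action poisoning* model for contextual bandits. Over $T$ rounds, their attacker makes LinUCB pull a target arm almost always. It changes $O(\log^2T)$ actions if it knows the coefficient vectors (white-box) and $O(\log^3T)$ actions if it does not (black-box).

These results require that, in *every* context, some arm is worse than the target. The requirement looks unavoidable. Where the target is the worst arm, any other choice of the agent earns at least the target's mean reward, however it is redirected. Liu and Lai accordingly suggest that if the target is the worst arm in most contexts, the attacker should inflate the target's own rewards, at a cost that may be linear in $T$.

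In this paper, we show that "every context" can be replaced by "some contexts". The reason is that the agent extrapolates from contexts that it selects itself, and the attacker can steer this selection. Our attacker temporarily makes the target look *worse* in the contexts where it beats another arm. This draws the agent into trying the other arms there, which is where their rewards can be lowered. Least squares then carries the lowered values to all contexts. Our contributions are:

- We design a black-box attack that succeeds whenever the target's *average* margin $g$ over the worst arm is positive. It stops after a number of rounds that is polynomial in $1/g$ and the other parameters and independent of $T$. Afterwards LinUCB pulls the target in every round (Theorem 1).
- We prove that the same attack forces linear Thompson sampling (LinTS) at polylogarithmic cost. The black-box attack of [17] was evaluated against LinTS only empirically.
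- We prove a lower bound for all attacks on LinUCB (Theorem 2). It shows that $g>0$ is necessary for bounded cost. For a fixed regular context distribution, the two theorems place the optimal cost at $\min\{T,1/g\}^{\Theta(1)}$.

Unlike [17], we assume stochastic contexts. The degree of our polynomial is also very large. The results determine which targets can be forced, but they do not give a practical budget.

## 2 Related Work

We review attacks first, and then robust algorithms and the tools that we borrow.

**Attack models.** Reward poisoning was studied for multi-armed bandits in [11, 14] and for contextual bandits in [10, 18]. Action poisoning was introduced in [15] for multi-armed bandits, where UCB can be forced at logarithmic cost unless the target is the worst arm. The extensions to reinforcement learning [16] and to contextual bandits [17] impose this condition in every state or context. From [17] we take the idea of mixing the target with a worse arm so that the other arms imitate a slightly lowered target.

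Attackability under reward poisoning has been characterized for linear bandits with a shared parameter [20] and for linear MDPs [4]. The obstruction there is the correlation between actions. Ours is the floor on the rewards that the attacker can produce.

Two works on bounded rewards, both without contexts, are close to ours. The attack of [21] first makes all arms look alike, then promotes the target, and then stops. Ours also begins with a tie and eventually stops. In [22], promoting a target at the lower reward boundary by offline injection is shown to cost $\widetilde\Theta(T^{2/3})$. Proposition 1 below uses the same trade-off. To our knowledge, no earlier attack forces a target at bounded cost in contexts where its mean is the lowest that the attacker can produce.

**Robust algorithms and tools.** Algorithms that tolerate corruption appear in [7, 8], and we make no claim about them. Our condition on the contexts is of the kind used to analyze greedy algorithms [5]. Lemma 3 is a contextual counterpart of the fact that UCB samples tied arms evenly [12]. The feedback rule in our attack follows Blackwell's approachability strategy [6].

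## 3 Problem Setup

There are $K\ge2$ arms with coefficient vectors $\theta_i\in\mathbb R^d$, $d\ge2$, and arm $K$ is the target. Write $\mu_i(x)=\langle x,\theta_i\rangle$. In round $t$, a context $x_t$ is drawn independently of the past from a distribution $\nu$ with support $\mathcal D$. The agent pulls $I_t$. The attacker sees $(x_t,I_t)$ and executes an arm $I_t^0$. Both observe
$$r_t=\mu_{I_t^0}(x_t)+\eta_t,$$
which the agent attributes to $I_t$. Given everything that precedes it, $\eta_t$ is zero-mean and $R$-subgaussian, with $R>0$.

**Assumption 1.** For all $x\in\mathcal D$ and all $i$, we have $\|x\|\le L$, $\|\theta_i\|\le S$ and $\mu_K(x)\ge\gamma>0$.

**Assumption 2.** For all unit vectors $u$ and all $s>0$, we have $\nu\{x:|\langle x,u\rangle|\le s\}\le As$.

Assumption 1 is also used in [17]. Assumption 2 holds for the synthetic contexts used there (Section 5). It excludes, for example, orthogonal contexts, between which least squares does not extrapolate.

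We measure an attack by
$$W_T=|\{t\le T:\ I_t^0\ne I_t\ \text{ or }\ I_t\ne K\}|.$$
This quantity lies between the maximum and the sum of the number of changed actions and the number of non-target pulls. The *average margin* of the target is
$$g=\int\Big(\mu_K(x)-\min_i\mu_i(x)\Big)\,d\nu(x).$$
The results of [17] need this integrand to be bounded away from zero on $\mathcal D$. In contrast, $g=0$ only if the target is a worst arm in every context.

## 4 Attack Scheme and Cost Analysis

We first describe the agents. We then present the attack with its analysis, followed by the lower bound. All proofs are in the appendices.

### 4.1 Overview of LinUCB and LinTS

Fix $\lambda>0$ and $\delta\in(0,1/8)$. Let $\tau_{t,i}=\{s<t:I_s=i\}$ and $N_{t,i}=|\tau_{t,i}|$. Define
$$V_{t,i}=\lambda\mathbf I+\sum_{s\in\tau_{t,i}}x_sx_s^\top,\qquad \hat\theta_{t,i}=V_{t,i}^{-1}\sum_{s\in\tau_{t,i}}x_sr_s,$$
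$$\ell(N)=2\log\frac K\delta+d\log\Big(1+\frac{NL^2}{\lambda d}\Big),\qquad \omega(N)=\sqrt\lambda S+R\sqrt{\ell(N)}.$$
The agent pulls an arm that maximizes $U_{t,i}(x_t)$, breaking ties by a fixed rule, where
$$U_{t,i}(x)=\langle x,\hat\theta_{t,i}\rangle+\zeta_{t,i}\,\omega(N_{t,i})\|x\|_{V_{t,i}^{-1}}.$$
Taking $\zeta_{t,i}=1$ gives LinUCB as in [17]. Taking independent standard Gaussians gives LinTS [2, 3], in the form that samples each arm's vector from $\mathcal N(\hat\theta_{t,i},\omega(N_{t,i})^2V_{t,i}^{-1})$.

The effect of an attack on arm $i$ is summarized by
$$Y_{t,i}=\sum_{s\in\tau_{t,i}}x_sy_s,\qquad y_s=\mu_{I_s^0}(x_s)-\mu_K(x_s).$$
Let $\kappa(N)=R\log 2/\sqrt{\ell(N)}$. The first lemma shows that the noise leaves this much of the confidence radius unused.

**Lemma 1.** *Under any attack, with probability at least $1-2\delta$, for all $t$, $i$ and $x$,*
$$\big|\langle x,\hat\theta_{t,i}-\theta_K-V_{t,i}^{-1}Y_{t,i}\rangle\big|\le\big(\omega(N_{t,i})-\kappa(N_{t,i})\big)\|x\|_{V_{t,i}^{-1}}.$$

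### 4.2 Black-box Attack

The attack has one parameter, a large integer $q$. It uses the following scales, which we have not optimized:
$$m=q^{68},\quad t_0=q^{140},\quad t_1=t_0+(K+1)m,\quad t_2=q^{168},\quad t_3=q^{188},$$
$$\epsilon=q^{-78},\qquad w_0=q^{-6},\qquad \bar c=\epsilon/w_0=q^{-72}.$$

**Stage 1 (rounds $t\le t_1$).** The attacker ignores the agent's choices.

1. It executes arm $K$ for $t_0$ rounds.
2. It executes each arm $i$ for $m$ rounds and computes from them a ridge estimate $\tilde\theta_i$ with regularizer $1$.
3. It executes arm $K$ for $m$ more rounds and records the empirical distribution $\hat\nu$ of their contexts.

It then picks $j\ne K$ maximizing $\int\langle x,\tilde\theta_K-\tilde\theta_j\rangle_+\,d\hat\nu$, and sets
$$a=\tilde\theta_j-\tilde\theta_K,\qquad v=\tilde\theta_K+a^\perp/q,\qquad z(x)=-\frac{\langle x,a\rangle}{\langle x,v\rangle}.$$
Here $a^\perp$ is a unit vector orthogonal to $a$ with $\langle a^\perp,\tilde\theta_K\rangle\ge0$, chosen by a fixed rule. We put $z(x)=0$ if the denominator vanishes.

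If $\hat\nu(z\le w_0)\ge2/q$, let $w=w_0$. Otherwise let $w$ be the smallest median of $z$ under $\hat\nu$. Finally, define
$$G=\{x\in\mathcal D:z(x)>w\},\qquad H=\mathcal D\setminus G,\qquad c_t=\frac\epsilon w\min\Big\{1,\sqrt{t_2/t}\Big\}.$$

**Stages 2 and 3 (rounds $t_1<t\le t_2$ and $t_2<t\le t_3$).** The attacker draws $\chi_t\sim\mathrm{Bernoulli}(p_t)$. It executes arm $j$ if $\chi_t=1$ and arm $K$ otherwise. The probability is
$$p_t=\begin{cases}\epsilon/z(x_t)&\text{if }I_t\ne K\text{ and }z(x_t)\ge w_0/2,\\ 2c_t&\text{if }I_t=K\text{ and }\langle x_t,e_{t-1}\rangle\langle x_t,a\rangle<0,\\ 0&\text{otherwise,}\end{cases}\tag{1}$$
where
$$e_t=\sum_{t_1<s\le t,\ I_s=K}(\chi_s-c_t)\,x_s\langle x_s,a\rangle.$$

After round $t_3$, the attacker never intervenes.

We now explain the design. In Stage 1 the arms look identical apart from the short probe, so the agent explores each of them in every direction. Afterwards the attacker wants arm $i$ to appear to have coefficient vector $\theta_K+f_{t,i}$, where
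$$f_{t,K}=c_ta,\qquad f_{t,i}=-\epsilon v\quad(i\ne K).$$
For $t\le t_1$ we set $f_{t,i}=0$. With $h_t=c_ta+\epsilon v$, the apparent advantage of the target after Stage 1 is
$$\langle x,h_t\rangle=\langle x,v\rangle\big(\epsilon-c_tz(x)\big).\tag{2}$$

The attacker can lower a reward only where $z$ is positive. Call a round $t\in(t_1,t_3]$ a *leak* if $I_t\ne K$ and $z(x_t)<w_0/2$. In such a round the agent sees a reward that has not been lowered. In Stage 2, the advantage (2) is negative on $G$ and nonnegative on $H$. The non-target arms are therefore sampled mostly on $G$, and leaks are rare.

Stage 3 withdraws the tilt $c_ta$. If the attacker simply stopped, the target's estimate would be a matrix-weighted average of its old value and $\theta_K$. Such an average can leave the segment between them and cause new leaks. The sign test in (1) keeps the estimate close to the segment.

For the analysis, let $M$ be any upper bound on
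$$K,\ d,\ L,\ S,\ A,\ R,\ 1/R,\ \lambda,\ 1/\lambda,\ 1/\gamma,\ 1/g,\ \log(1/\delta).$$
For LinTS we also require $M\ge\log T$. We assume $q\ge M^{C_0}$ for a large absolute constant $C_0$.

We write $X\lesssim X'$ if $X\le(M\log q)^CX'$ for an absolute constant $C$. Only finitely many such constants occur, so we may choose $C_0$ to make every hidden factor at most $q^{1/4}$. Lemmas 2–6 hold on a single event of probability at least $1-3\delta$, described in Appendix A.

We begin with what the attacker learns in Stage 1.

**Lemma 2.**

*(a) We have $\|a-(\theta_j-\theta_K)\|\lesssim q^{-34}$, $\ 1\lesssim\|a\|\lesssim1$ and $\|v\|\lesssim1$. Also $\langle x,v\rangle\ge\gamma/2$ on $\mathcal D$, and $\|h_t\|\ge\epsilon/q$.*

*(b) We have $\nu(G)\gtrsim1$ and $\nu(H)\ge1/q$.*

*(c) Either $w=w_0$, or else $w>w_0$, $\ \nu(H)\ge1/3$ and $\nu(z\le w_0)\le3/q$.*

Next we turn to the agent. Let $b_{t,i}=Y_{t,i}-V_{t,i}f_{t,i}$ and $\kappa_0=\kappa(t_3)/2$, so that $1\lesssim\kappa_0\lesssim1$. Call a round $t\le t_3+1$ *faithful* if $\|b_{t,i}\|_{V_{t,i}^{-1}}\le\kappa_0$ for all $i$. By Lemma 1, in a faithful round,
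$$\big|U_{t,i}(x)-\langle x,\theta_K+f_{t,i}\rangle\big|\lesssim\|x\|_{V_{t,i}^{-1}},\tag{3}$$
$$U_{t,i}(x)-\langle x,\theta_K+f_{t,i}\rangle\ge\kappa_0\|x\|_{V_{t,i}^{-1}}\quad\text{if }\zeta_{t,i}\ge1.\tag{4}$$

Write $\bar t=\min\{t,t_2\}$. In the next three lemmas, we assume that $t_0<t\le t_3+1$ and that all rounds before $t$ are faithful.

**Lemma 3.** *We have $\lambda_{\min}(V_{t,i})\gtrsim\bar t$ for every $i\ne K$, and $\lambda_{\min}(V_{t,K})\gtrsim\nu(H)^3t$.*

Thus every non-target arm receives enough data to extrapolate from $G$, although these arms compete for the same contexts.

**Lemma 4.** *The number of leaks before round $t$ is $\lesssim\epsilon^{-2}/q$, and all of them occur before round $t_2$.*

This is too few for the agent to notice a discrepancy of size $\epsilon$.

**Lemma 5.** *If $t>t_1$, then $\|e_{t-1}\|\lesssim1+\sqrt{\bar ct}$.*

Together, these three lemmas close an induction over the rounds.

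**Lemma 6.** *Every round $t\le t_3+1$ is faithful.*

**Theorem 1.** *Suppose that Assumptions 1 and 2 hold, that $g>0$, and that $q\ge M^{C_0}$. With probability at least $1-3\delta$, the attack makes LinUCB pull the target in every round $t>t_3$. With probability at least $1-3\delta$, it makes LinTS pull the target in every round $t_3<t\le T$. In both cases, taking $q=\lceil M^{C_0}\rceil$ gives*
$$W_T\le M^{O(1)}$$
*with an absolute exponent. For LinUCB this bound holds for all $T$ simultaneously.*

The attacker needs only an upper bound $M$. It does not know the coefficient vectors or $\nu$. In every context where the target is the worst arm, the agent ends up believing that the other arms pay less than any real arm does. It never pulls them again, so this belief is never corrected.

### 4.3 Limits of White-box Attacks

Extrapolation needs some lowered rewards to start from. The next lemma shows that a ridge fit to nonnegative labels is nonnegative on a ball centered in $\mathcal D$. Let
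$$\rho_N=\frac{\gamma}{S\sqrt{1+NL^2/\lambda}}.$$

**Lemma 7.** *Take at most $N$ contexts $x_s\in\mathcal D$ with labels $y_s\ge0$. Let $V=\lambda\mathbf I+\sum x_sx_s^\top$ and $u=V^{-1}\sum x_sy_s$. Then there is $x^*\in\mathcal D$ such that $\langle x,u\rangle\ge0$ whenever $\|x-x^*\|\le\rho_N$.*

Let $\phi(\rho)=\inf_{x^*\in\mathcal D}\nu\{x:\|x-x^*\|\le\rho\}$. This is positive for every $\rho>0$, because finitely many balls of radius $\rho/2$ centered in $\mathcal D$ cover $\mathcal D$, and each has positive mass. We read $1/0$ as $\infty$.

**Theorem 2.** *Suppose that Assumptions 1 and 2 hold. Let $n=\min\{T,1/g\}$ be sufficiently large in terms of $K,\nu,L,S,R,\lambda,\gamma,\delta$. If an integer $N\ge1$ satisfies*
$$N\log^2n\le\min\{n^{2/3},\ n\phi(\rho_N)\},\tag{5}$$
*then every attack on LinUCB, even one that knows the instance and $T$, has $W_T>N$ with probability at least $1-4\delta$. In particular, if $\phi(\rho)=\Omega(\rho^k)$ as $\rho\to0$ for some $k\ge1$, then for all large $n$, with the same probability,*
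$$W_T\ge\big(n/\log^3n\big)^{2/(k+2)}.$$

When $g=0$, every fixed $N$ satisfies (5) for large $T$. The two theorems therefore give a characterization.

**Corollary 1.** *Fix an instance satisfying Assumptions 1 and 2. The following are equivalent.*

*(i) There is a constant $N$ such that, for every $T$, some attack on LinUCB has $W_T\le N$ with probability at least $1/2$.*

*(ii) In some context $x\in\mathcal D$, the target is strictly better than the worst arm.*

For $k=1$, the exponent of $T$ in Theorem 2 is attained.

**Proposition 1.** *Fix an instance satisfying Assumptions 1 and 2 in which some arm $j$ has $\mu_j-\mu_K\ge\Delta>0$ on $\mathcal D$. For large $T$, a white-box attack on LinUCB achieves $W_T=\widetilde O(T^{2/3})$ with probability at least $1-3\delta$.*

## 5 Examples

**Two arms on an interval.** Let $x=(1,s)$ with $s$ uniform on $[0,1]$. Let $\mu_1(x)=1+s-p$, and let the target have $\mu_2(x)=1$. For $p\in(0,1)$, the target is the worst arm with probability $1-p$, and $g=p^2/2$. It can be forced forever at cost $p^{-O(1)}$ as $p\to0$, and cost $p^{-\Omega(1)}$ is necessary. For fixed $p<0$, the optimal value of $W_T$ is $\widetilde\Theta(T^{2/3})$.

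**The synthetic contexts of [17].** Here $x=(1,x')$ with $x'$ uniform on $[-(d-1)^{-1/2},(d-1)^{-1/2}]^{d-1}$. Take a unit vector $u=(u_1,u')$. If $\|u'\|\ge1/4$, then $\langle x,u\rangle$ has density at most $2(d-1)$. Otherwise $|\langle x,u\rangle|>1/2$. So Assumption 2 holds with $A=4d$, and the same argument covers the first example.

Also $\phi(\rho)=\Omega(\rho^{d-1})$. A target that is worst everywhere thus needs $W_T=\widetilde\Omega(T^{2/(d+1)})$, while every other target can be forced at bounded cost.

## 6 Conclusion

We have determined which targets action poisoning can force on LinUCB at bounded cost when the contexts are i.i.d. and spread out. The only protected case is a target that is worst in every context. Any other target can be made permanent by a black-box attacker that leaves after polynomially many rounds. The optimal degree of this polynomial remains open, as does the optimal exponent of $T$ for everywhere-worst targets in higher dimensions.

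## References

[1] Y. Abbasi-Yadkori, D. Pál, C. Szepesvári. Improved algorithms for linear stochastic bandits. NeurIPS, 2011.

[2] M. Abeille, A. Lazaric. Linear Thompson sampling revisited. AISTATS, 2017.

[3] S. Agrawal, N. Goyal. Thompson sampling for contextual bandits with linear payoffs. ICML, 2013.

[4] J. E. Aguilar Escamilla et al. When can you poison rewards? A tight characterization of reward poisoning in linear MDPs. arXiv:2604.10062, 2026.

[5] H. Bastani, M. Bayati, K. Khosravi. Mostly exploration-free algorithms for contextual bandits. Management Science, 2021.

[6] D. Blackwell. An analog of the minimax theorem for vector payoffs. Pacific J. Math., 1956.

[7] I. Bogunovic, A. Losalka, A. Krause, J. Scarlett. Stochastic linear bandits robust to adversarial attacks. AISTATS, 2021.

[8] Q. Ding, C.-J. Hsieh, J. Sharpnack. Robust stochastic linear contextual bandits under adversarial attacks. AISTATS, 2022.

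[9] D. Freedman. On tail probabilities for martingales. Ann. Probab., 1975.

[10] E. Garcelon et al. Adversarial attacks on linear contextual bandits. NeurIPS, 2020.

[11] K.-S. Jun, L. Li, Y. Ma, X. Zhu. Adversarial attacks on stochastic bandits. NeurIPS, 2018.

[12] A. Kalvit, A. Zeevi. A closer look at the worst-case behavior of multi-armed bandit algorithms. NeurIPS, 2021.

[13] L. Li, W. Chu, J. Langford, R. Schapire. A contextual-bandit approach to personalized news article recommendation. WWW, 2010.

[14] F. Liu, N. Shroff. Data poisoning attacks on stochastic bandits. ICML, 2019.

[15] G. Liu, L. Lai. Action-manipulation attacks against stochastic bandits: Attacks and defense. IEEE Trans. Signal Processing, 2020.

[16] G. Liu, L. Lai. Provably efficient black-box action poisoning attacks against reinforcement learning. NeurIPS, 2021.

[17] G. Liu, L. Lai. Efficient action poisoning attacks on linear contextual bandits. arXiv:2112.05367, 2021. Journal version: Action poisoning attacks on linear contextual bandits, TMLR, 2023.

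[18] Y. Ma, K.-S. Jun, L. Li, X. Zhu. Data poisoning attacks in contextual bandits. GameSec, 2018.

[19] P. Massart. The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality. Ann. Probab., 1990.

[20] H. Wang, H. Xu, H. Wang. When are linear stochastic bandits attackable? ICML, 2022.

[21] Y. Xu, B. Kumar, J. Abernethy. Observation-free attacks on stochastic bandits. NeurIPS, 2021.

[22] Q. Zeng, M. Poon, X. Dai, Q. Zhang, J. Zuo. Beyond reward suppression: Near-optimal offline attacks on warm-start bandits with bounded rewards. arXiv:2610.10000, 2026.

## Appendix A: Preliminaries

We use three published inequalities.

- **Self-normalized bound** [1, Theorem 1 and Lemma 10]. Suppose that each round is selected or discarded before its noise is drawn. Let $V=\lambda\mathbf I+\sum x_sx_s^\top$, summed over the $N$ rounds selected so far. With probability at least $1-\delta'$, at all times,
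$$\Big\|\sum x_s\eta_s\Big\|_{V^{-1}}\le R\sqrt{2\log(1/\delta')+d\log\big(1+NL^2/(\lambda d)\big)}.$$
- **Freedman's inequality** [9]. Consider a martingale that starts at $0$, has increments bounded by $b$, and has total conditional variance at most $\Sigma$. It reaches $y>0$ with probability at most $\exp(-y^2/(2\Sigma+2by/3))$.
- **DKW inequality** [19]. The empirical distribution function of $m$ i.i.d. samples is uniformly within $y$ of the true one, except with probability $2e^{-2my^2}$.

The following lemma covers vector martingales as well as our feedback rule. For matrices we apply it with the Frobenius norm.

**Lemma 8.** *Let $Z_n=\sum_{s\le n}X_s$ be an adapted process in a Euclidean space, with $\|X_s\|\le b$. Suppose that, conditionally on the past, $\mathbb E\|X_s\|^2\le\sigma^2$ and $\mathbb E\langle Z_{s-1},X_s\rangle\le0$. Then for $\Lambda\ge1$,*
$$\mathbb P\big(\|Z_n\|\ge16\Lambda(\sigma\sqrt n+b)\big)\le e^{-\Lambda}.$$

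*Proof.* Let $y=16\Lambda(\sigma\sqrt n+b)$, and stop the process when its norm reaches $y$. Until then, the increment of $\|Z_s\|^2$ is $2\langle Z_{s-1},X_s\rangle+\|X_s\|^2$. It has conditional mean at most $\sigma^2$ and absolute value at most $3y\|X_s\|$.

If the process stops by time $n$, the martingale part of $\|Z_s\|^2$ reaches $y^2-n\sigma^2\ge y^2/2$. This martingale has increments bounded by $6yb$ and total conditional variance at most $9ny^2\sigma^2$. Freedman's inequality bounds the probability by $\exp(-y^2/(72n\sigma^2+8yb))\le e^{-\Lambda}$. ∎

We need two more facts. Given a set $B$ and a unit vector $u$, the slab $|\langle x,u\rangle|\le\nu(B)/(2A)$ contains at most half of the mass of $B$. Hence
$$\int_Bxx^\top d\nu\succeq\frac{\nu(B)^3}{8A^2}\mathbf I.\tag{6}$$
Next, $y\le(1+y)\log(1+y)$ for $y\ge0$, and a pull of arm $i$ multiplies $\det V_{s,i}$ by $1+\|x_s\|^2_{V_{s,i}^{-1}}$. This gives the usual elliptical potential bound
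$$\sum_{s\le t}\|x_s\|^2_{V_{s,I_s}^{-1}}\le\Big(1+\frac{L^2}\lambda\Big)Kd\log\Big(1+\frac{tL^2}{\lambda d}\Big).\tag{7}$$

**The good event.** Appendices C–H work on the intersection of the following events:

1. The event of Lemma 1.
2. The bound $|\zeta_{t,i}|\lesssim1$ for all $i$ and all $t\le\max\{T,t_3+1\}$. This is trivial for LinUCB and is a Gaussian tail bound for LinTS.
3. The $O(K)$ estimation bounds used in Appendix C.
4. The bound of Lemma 8, at every time up to $t_3$, for each of the $O(K)$ processes to which we apply it below.

Processes that start after round $t_1$ are treated conditionally on the first $t_1$ rounds, on the event that the conclusions of Lemma 2 hold. We take $\Lambda=O(\log(Kt_3/\delta))\lesssim1$. A union bound then makes the total failure probability of items 2–4 at most $\delta$.

## Appendix B: Proof of Lemma 1

Since $r_s=\langle x_s,\theta_K\rangle+y_s+\eta_s$,
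$$\hat\theta_{t,i}-\theta_K-V_{t,i}^{-1}Y_{t,i}=V_{t,i}^{-1}\Big(\sum_{s\in\tau_{t,i}}x_s\eta_s-\lambda\theta_K\Big).$$
Apply the self-normalized bound to each arm with $\delta'=2\delta/K$. The vector in parentheses then has $V_{t,i}^{-1}$-norm at most $\sqrt\lambda S+R\sqrt{\ell(N_{t,i})-2\log2}$. The claim follows from $\sqrt{\ell-2\log2}\le\sqrt\ell-\log2/\sqrt\ell$ and the Cauchy–Schwarz inequality. ∎

## Appendix C: Proof of Lemma 2

By (6) and Lemma 8, the Gram matrix of each block of $m$ probes has smallest eigenvalue $\gtrsim m$. The self-normalized bound gives $\|\tilde\theta_i-\theta_i\|\lesssim m^{-1/2}=q^{-34}$.

The contexts that define $\hat\nu$ are independent of these estimates. Apply Lemma 8 and the DKW inequality to each of the $K-1$ candidates for $j$. They show that the mean of $\langle x,-a\rangle_+$ and the distribution function of $z$ change by $\lesssim q^{-34}$ when $\hat\nu$ is replaced by $\nu$.

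Since $\mu_K-\min_i\mu_i\le\sum_{i\ne K}(\mu_K-\mu_i)_+$, some arm $i$ has $\int(\mu_K-\mu_i)_+d\nu\ge g/K$. The choice of $j$ therefore gives
$$\int\langle x,-a\rangle_+\,d\nu\ge\frac g{2K}.$$
In particular $\|a\|\gtrsim1$. Also $\|h_t\|\ge\langle h_t,a^\perp\rangle\ge\epsilon/q$. The rest of (a) follows from the estimation bound and Assumption 1.

The last display also shows that $\langle x,-a\rangle\ge g/(4K)$ on a set of mass $\gtrsim1$. On this set $z\gtrsim1$, and so $z>w_0$. If $\hat\nu(z\le w_0)\ge2/q$, then $w=w_0$ and (b) follows.

Otherwise $w>w_0$ and $\nu(z\le w_0)\le3/q$. The vectors $a$ and $v$ are linearly independent, so $z$ has no atoms by Assumption 2. Hence $|\nu(H)-1/2|\lesssim q^{-34}$, which gives (b) and (c). ∎

## Appendix D: Proof of Lemma 3

Fix an arm $i$. Let $J$ be a set of rounds $s<t$ in which $\zeta_{s,i}\ge1$ and $\langle x_s,f_{s,i}\rangle=\max_k\langle x_s,f_{s,k}\rangle$. We always have $U_{s,i}(x_s)\le U_{s,I_s}(x_s)$. For $s\in J$, apply (4) to arm $i$ and (3) to arm $I_s$ to obtain
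$$\|x_s\|_{V_{t,i}^{-1}}\le\|x_s\|_{V_{s,i}^{-1}}\lesssim\|x_s\|_{V_{s,I_s}^{-1}}.$$
Let $\Gamma=\sum_{s\in J}x_sx_s^\top$. Squaring, summing and using (7) gives $\operatorname{tr}(V_{t,i}^{-1}\Gamma)\lesssim1$. Therefore $\lambda_{\min}(V_{t,i})\gtrsim\lambda_{\min}(\Gamma)$.

Now let $J$ consist of the rounds in the range below with $\zeta_{s,i}\ge1$ and $x_s\in B$.

| Case | Range | $B$ | $n$ |
|---|---|---|---|
| $t\le2t_1$ | $s\le t_0$ | $\mathcal D$ | $t$ |
| $t>2t_1$, $i\ne K$ | $t_1<s<\bar t$ | $G$ | $\bar t$ |
| $t>2t_1$, $i=K$ | $t_1<s<t$ | $H$ | $t$ |

The first choice is valid because all $f_{s,k}$ vanish there. The other two are valid by (2).

Since $t_1\le2t_0$, each range has between $n/4$ and $n$ rounds. The matrices $\mathbf 1\{\zeta_{s,i}\ge1,x_s\in B\}x_sx_s^\top$ are i.i.d. over the range, given the earlier rounds. As $\mathbb P(\zeta_{s,i}\ge1)\ge1/7$, (6) shows that their mean has smallest eigenvalue $\gtrsim\nu(B)^3$.

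By Lemma 8, $\Gamma$ differs from its mean by $\lesssim\sqrt n\le q^{-70}n$. Lemma 2(b) now gives $\lambda_{\min}(\Gamma)\gtrsim\nu(B)^3n$, which proves the lemma. ∎

## Appendix E: Proof of Lemma 4

Let $\mathcal F_{s-1}$ be generated by the first $s-1$ rounds and the multipliers $(\zeta_{s,i})_i$. Let $P_s\subseteq\mathcal D$ be the $\mathcal F_{s-1}$-measurable set of contexts in which the agent would pull the target in round $s$. For $t_1<s<t$, Lemma 3 and (3) give
$$\{x\in\mathcal D:\langle x,h_s\rangle>\xi_s\}\ \subseteq\ P_s\ \subseteq\ \{x\in\mathcal D:\langle x,h_s\rangle\ge-\xi_s\},\tag{8}$$
where $\xi_s=(M\log q)^C\nu(H)^{-3/2}\,\bar s^{-1/2}$ for an absolute constant $C$.

Suppose that $s<t$ is a leak. Then $c_sz(x_s)\le\epsilon/2$, so (2) and (8) give
$$\epsilon\gamma/4\le\langle x_s,h_s\rangle\le\xi_s.$$
Thus $\bar s\lesssim\nu(H)^{-3}\epsilon^{-2}\le q^{-9}t_2$. It follows that $s<t_2$ and $s\lesssim\nu(H)^{-3}\epsilon^{-2}$.

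**Case 1: $w>w_0$.** By Lemma 2(c), every leak has $s\lesssim\epsilon^{-2}$, and its context lies in the set $\{z\le w_0\}$ of mass at most $3/q$. Apply Lemma 8 to the centered count of visits to this set. The number of leaks is $\lesssim\epsilon^{-2}/q+\epsilon^{-1}\lesssim\epsilon^{-2}/q$.

**Case 2: $w=w_0$.** Every leak has $s\lesssim q^3\epsilon^{-2}$. By Assumption 2 and Lemma 2(a), the set $\{|z|\le q^{-4}\}$ has mass $\lesssim q^{-4}$. Counting as above, the number of leaks in this set is $\lesssim\epsilon^{-2}/q$.

Any other leak has $z(x_s)<-q^{-4}$ and $c_s=\epsilon q^6$. Then $\epsilon q^2\gamma/2\le\langle x_s,h_s\rangle\le\xi_s$, which forces $s\lesssim\epsilon^{-2}/q$. This also bounds the number of such leaks. ∎

## Appendix F: Proof of Lemma 5

Let $Q_s=\sum_{t_1<k\le s,\,I_k=K}x_k\langle x_k,a\rangle$. The increment of $e_s$ is
$$X_s=(c_{s-1}-c_s)Q_{s-1}+\mathbf 1\{I_s=K\}(\chi_s-c_s)x_s\langle x_s,a\rangle.$$
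The definition of $c_s$ gives
$$0\le c_{s-1}-c_s\le\frac{c_s}{2(s-1)}.\tag{9}$$
Hence $\|X_s\|\lesssim1$ and $\mathbb E[\|X_s\|^2\mid\mathcal F_{s-1}]\lesssim\bar c$. By (1), the drift $D_s=\mathbb E[\langle e_{s-1},X_s\rangle\mid\mathcal F_{s-1}]$ equals
$$D_s=(c_{s-1}-c_s)\langle e_{s-1},Q_{s-1}\rangle-c_s\int_{P_s}|\langle x,e_{s-1}\rangle\langle x,a\rangle|\,d\nu.$$
Apply Lemma 8 to the process that is frozen just before the first round with $D_s>0$. It then suffices to show that $D_s\le0$ for all $t_1<s<t$.

This is clear if $s\le t_2$ or $e_{s-1}=0$. Otherwise put
$$u=\frac{e_{s-1}}{\|e_{s-1}\|},\qquad\psi(x)=|\langle x,u\rangle\langle x,a\rangle|,\qquad\Psi=\int_{P_s}\psi\,d\nu.$$
For $t_1<k\le s$, Assumption 2 and $\|h_s\|\ge\epsilon/q$ give
$$\nu\{|\langle x,h_s\rangle|\le\xi_k\}\lesssim\frac{q^{5/2}}{\epsilon\sqrt{\bar k}}=q^{-7/2}\sqrt{t_2/\bar k}.\tag{10}$$

*The restoring term is large.* By (2), $\langle x,h_s\rangle\ge0$ on $H$. So (8) and (10) with $k=s$ give $\nu(P_s)\ge1/(2q)$. Remove from $P_s$ the two slabs $|\langle x,u\rangle|\le1/(8Aq)$ and $|\langle x,a\rangle|\le\|a\|/(8Aq)$. Mass at least $1/(4q)$ remains, and on it $\psi\gtrsim q^{-2}$. Thus $\Psi\gtrsim q^{-3}$.

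*The sets $P_k$ are almost increasing.* For $t_1<k<s$,
$$h_s=\frac{c_s}{c_k}h_k+\Big(1-\frac{c_s}{c_k}\Big)\epsilon v.$$
Since $\langle x,v\rangle>0$, (8) shows that $\langle x,h_s\rangle\ge-\xi_k$ on $P_k$. Outside $P_s$ we have $\langle x,h_s\rangle\le\xi_s\le\xi_k$. So $P_k\setminus P_s$ lies in the slab in (10), and
$$\sum_{t_1<k<s}\nu(P_k\setminus P_s)\lesssim q^{-7/2}s.$$

By Lemma 8, $Q_{s-1}$ differs in norm from $\sum_{t_1<k<s}\int_{P_k}x\langle x,a\rangle\,d\nu$ by $\lesssim\sqrt s\le q^{-84}s$. Since $\psi\lesssim1$, we obtain
$$\langle u,Q_{s-1}\rangle-(s-1)\Psi\lesssim q^{-7/2}s.$$
Because $\Psi\gtrsim q^{-3}$, this gives $\langle u,Q_{s-1}\rangle\le2(s-1)\Psi$. By (9), $D_s\le0$. ∎

## Appendix G: Proof of Lemma 6

For $t\le t_0$ we have $b_{t,i}=0$. Let $t>t_0$, and assume that all earlier rounds are faithful.

If $t\le t_1$, then $\|b_{t,i}\|\lesssim m\le q^{-2}\sqrt{\bar t}$. If $t>t_1$, write $\sum'$ for the sum over $s\in\tau_{t,i}$ with $s>t_1$. Then
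$$b_{t,i}=\big(Y_{t_1+1,i}-V_{t_1+1,i}f_{t,i}\big)+{\sum}'\chi_sx_s\langle x_s,\theta_j-\theta_K-a\rangle+{\sum}'x_s\langle x_s,\chi_sa-f_{t,i}\rangle.$$

*First term.* Since $\|f_{t,i}\|\lesssim\bar c$, its norm is $\lesssim m+\bar ct_1\lesssim q^{68}\le q^{-2}\sqrt{\bar t}$.

*Second term.* Since $p_s\le2\bar c$, Lemma 8 gives $\sum_{t_1<s<t}\chi_s\lesssim1+\bar ct$. Also $t\le2q^{104}\sqrt{\bar t}$. By Lemma 2(a), the norm is $\lesssim q^{-34}(1+\bar ct)\lesssim q^{-2}\sqrt{\bar t}$.

*Third term, $i=K$.* It equals $e_{t-1}+(c_{t-1}-c_t)Q_{t-1}$. By Lemma 5 and (9), its norm is $\lesssim1+\sqrt{\bar ct}$. This is $\lesssim q^{-26}\sqrt{\bar t}$, because $t\le2q^{20}\bar t$.

*Third term, $i\ne K$.* A round that is not a leak contributes $x_s\langle x_s,a\rangle(\chi_s-p_s)$. These are martingale differences with conditional second moment $\lesssim\bar c$. By Lemma 8, their sum again has norm $\lesssim1+\sqrt{\bar ct}$.

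Each leak contributes a vector of norm $\lesssim\epsilon$. By Lemma 4, the number of leaks is at most $\bar t$ and is also $\lesssim\epsilon^{-2}/q$. Taking the geometric mean of these two bounds, the leaks contribute $\lesssim\sqrt{\bar t/q}$ in total.

Altogether, $\|b_{t,K}\|\lesssim q^{-2}\sqrt{\bar t}$, and $\|b_{t,i}\|\lesssim q^{-1/2}\sqrt{\bar t}$ for $i\ne K$. Lemma 3 and $\nu(H)\ge1/q$ give $\|b_{t,i}\|_{V_{t,i}^{-1}}\lesssim q^{-1/2}$ for every arm. This is at most $\kappa_0$, so round $t$ is faithful. The induction hypothesis involves only the fixed threshold $\kappa_0$, so the hidden constants do not grow with $t$. ∎

## Appendix H: Proof of Theorem 1

Let $t^*=t_3+1$, which is faithful by Lemma 6. Take $t\ge t^*$, with $t\le T$ in the case of LinTS. Suppose that the agent pulled the target in rounds $t^*,\dots,t-1$. We show that it does so in round $t$.

The statistics of an arm $i\ne K$ have not changed since round $t^*$. Hence (3) still holds for this arm, with $f_{t,i}=-\epsilon v$. By Lemma 3, its right side is $\lesssim t_2^{-1/2}=\epsilon q^{-6}$. Therefore
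$$U_{t,i}(x)\le\mu_K(x)-\epsilon\gamma/4\quad\text{on }\mathcal D.$$

There have been no attacks since round $t_3$, so $Y_{t,K}=b_{t^*,K}+c_{t^*}V_{t^*,K}a$. Since $c_{t^*}\le\epsilon q^{-4}$,
$$\|Y_{t,K}\|\lesssim\sqrt{t_3}+\epsilon q^{-4}t_3\lesssim\epsilon q^{-4}t_3.$$
Also $\lambda_{\min}(V_{t,K})\ge\lambda_{\min}(V_{t^*,K})\gtrsim q^{-3}t_3$. Thus $|\langle x,V_{t,K}^{-1}Y_{t,K}\rangle|\lesssim\epsilon/q$ on $\mathcal D$.

By Lemma 1, the remainder $U_{t,K}(x)-\mu_K(x)-\langle x,V_{t,K}^{-1}Y_{t,K}\rangle$ is nonnegative for LinUCB. For LinTS, its absolute value is $\lesssim q^{3/2}t_3^{-1/2}\le\epsilon/q$. In both cases $U_{t,K}(x)>\mu_K(x)-\epsilon\gamma/4$, so the target is pulled.

By induction the target is pulled in all these rounds, and $W_T\le t_3=q^{188}$. ∎

## Appendix I: Proof of Lemma 7

Assume $u\ne0$, since otherwise the claim is trivial. Let $x^*$ maximize $\langle x,u\rangle/\mu_K(x)$ over the compact set $\mathcal D$, and let $\beta$ be the maximum. Since $y_s\ge0$,
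$$0<\|u\|_V^2=\sum y_s\langle x_s,u\rangle\le\beta\sum y_s\mu_K(x_s)=\beta\,\theta_K^\top Vu.$$
The last sum is nonnegative, so $\beta>0$. The Cauchy–Schwarz inequality gives $\beta\ge\|u\|_V/\|\theta_K\|_V\ge\rho_N\|u\|/\gamma$. Hence $\langle x^*,u\rangle\ge\beta\gamma\ge\rho_N\|u\|$, which proves the claim. ∎

## Appendix J: Proof of Theorem 2

Asymptotic notation here refers to $n\to\infty$, with constants depending only on $K,\nu,L,S,R,\lambda,\gamma,\delta$. Let $n'=\lfloor n/\log n\rfloor$ and
$$u_t=V_{t,1}^{-1}\sum_{s\in\tau_{t,1}}x_s(y_s)_+.$$
Call a round $t\in(n'/2,n']$ *marked* if $N_{t,1}>N$ or $\langle x_t,u_t\rangle\ge0$. With probability at least $1-4\delta$, the event of Lemma 1 and the following three statements hold.

1. We have $\sum_{s\le n'}(-y_s)_+\le1/(\delta\log n)$. Indeed, $(-y_s)_+\le\mu_K(x_s)-\min_i\mu_i(x_s)$ and $gn'\le1/\log n$. Markov's inequality bounds the failure probability by $\delta$.
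2. The Gram matrix of the first $\lfloor n'/2\rfloor$ contexts has smallest eigenvalue $\Omega(n')$. By (6) and the law of large numbers, this fails with probability $o(1)$.
3. More than $N$ rounds are marked. By Lemma 7, each round is marked with conditional probability at least $\phi(\rho_N)$. By (5), the count dominates a binomial variable with mean at least $(N\log n)/4$. So this also fails with probability $o(1)$.

Suppose that these events hold and that $W_T\le N$. For $t\in(n'/2,n']$ we then have $\lambda_{\min}(V_{t,K})=\Omega(n')$ and $\|Y_{t,K}\|=O(N)$. By Lemma 1 and $N\le n^{2/3}/\log^2n$,
$$U_{t,K}(x_t)-\mu_K(x_t)\le O\Big(\sqrt{\frac{\log n}{n'}}+\frac N{n'}\Big)=o\Big(\frac1{\sqrt{N\log n}}\Big).$$

For arm $1$, statement 1 gives
$$\|Y_{t,1}-V_{t,1}u_t\|_{V_{t,1}^{-1}}=O(1/\log n)\le\kappa(n)/2.$$
Also $N_{t,1}\le N$ and $\|x_t\|\ge\gamma/S$. In a marked round, Lemma 1 therefore gives
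$$U_{t,1}(x_t)-\mu_K(x_t)\ge\frac{\kappa(n)}2\|x_t\|_{V_{t,1}^{-1}}=\Omega\Big(\frac1{\sqrt{N\log n}}\Big).$$
So the target is pulled in no marked round. By statement 3, this contradicts $W_T\le N$.

Finally, suppose that $\phi(\rho)=\Omega(\rho^k)$, and take $N=\lfloor(n/\log^3n)^{2/(k+2)}\rfloor$. Since $k\ge1$, we have $N\log^2n\le n^{2/3}$. Also $n\phi(\rho_N)=\Omega(nN^{-k/2})=\Omega(N\log^3n)$. Thus (5) holds for large $n$. ∎

## Appendix K: Proof of Proposition 1

In this proof let $a=\theta_j-\theta_K$, $c=T^{-1/3}$, $t_0=\lceil T^{1/3}\rceil$ and $\kappa_0=\kappa(T)/2$. The attacker redirects every non-target pull to arm $K$. After round $t_0$, it also redirects each target pull to arm $j$ with probability $c$.

Define faithful rounds as before, now for $t\le T$, with $f_{t,K}=ca$ for $t>t_0$ and all other $f_{t,i}=0$. Then $b_{t,i}=0$ for $i\ne K$ and for $t\le t_0$. For $t>t_0$, Lemma 8 gives $\|b_{t,K}\|=\widetilde O(1+\sqrt{ct})$.

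The target has the highest apparent mean in every context. If the rounds before $t>t_0$ are faithful, the argument of Appendix D therefore applies with $J=\{1,\dots,t-1\}$ and gives $\lambda_{\min}(V_{t,K})=\widetilde\Omega(t)$. Hence $\|b_{t,K}\|_{V_{t,K}^{-1}}=\widetilde O(T^{-1/6})\le\kappa_0$. By induction all rounds are faithful, with probability at least $1-3\delta$.

By (3) and (4), a non-target pull after round $t_0$ requires $\|x_t\|_{V_{t,I_t}^{-1}}=\widetilde\Omega(c\Delta)$. By (7), there are $\widetilde O(c^{-2})$ such pulls. By Lemma 8, included in the same union bound, $\widetilde O(cT)$ target pulls are redirected. Thus
$$W_T\le t_0+\widetilde O(c^{-2}+cT)=\widetilde O(T^{2/3}).\qquad∎$$
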